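# One Expansion Proves that Pairwise Matching is Optimal under Extreme Noise and Extreme Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapelner, Krieger and Azriel (2024) showed that pairwise matching is the asymptotically best block design under their simultaneous tail criterion, which adds a multiple of the squared error's standard deviation to its mean. We give a short, self-contained proof. After one design-free term is removed, the squared error is a sum of uncorrelated terms, and the result follows by adding their variances. The argument makes no use of blocks, so it proves optimality among all designs, with a finite-sample bound. It also corrects the limiting variance under pairwise matching by a factor of four, which removes the reported asymptotic gap between pairwise matching and perfect balance.

*Keywords:* experimental design, pairwise matching, blocking, tail criterion, orthogonal decomposition

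## 1 Background

An experimenter has $2n$ subjects with known covariates and must place $n$ of them in treatment ($T$) and $n$ in control ($C$). An *allocation* is a vector $\boldsymbol w\in\{-1,+1\}^{2n}$ whose entries sum to zero, where $+1$ indicates treatment. A *design* is a random allocation $\boldsymbol W$. The sample average treatment effect is estimated by the difference in means. We ask which design best guards against a large error when both the allocation and the response noise may be unlucky.

### 1.1 Classic Designs

A *block design* (Fisher, 1925) divides the subjects into groups of even size and treats a uniformly chosen half of each group, independently across groups. A single block gives the balanced complete randomization design (BCRD). Blocks of two similar subjects give pairwise matching (PM; Greevy et al., 2004). The perfect balance design (PB) instead uses one allocation of least imbalance, up to a random sign.

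These designs are well understood under mean squared error. Kallus (2018) relates them to assumptions on the response function, and Bai (2022) shows that a matched-pair design is the best stratified design. For binary responses, Azriel, Krieger and Kapelner (2026) show that any design with vanishing mean imbalance asymptotically minimizes the estimator's variance.

### 1.2 Tail Criteria and the Earlier Proof

Kapelner et al. (2021) and Azriel, Krieger and Kapelner (2023) average the squared error over allocations and then study its tail over the noise. Kapelner, Krieger and Azriel (2024), henceforth KKA, study the tail over both at once. Their main result (KKA, Corollary 3.2.1) is that PM is asymptotically optimal among block designs.

Theirs is the only proof we know. It conditions on the noise and applies the law of total variance. Under PM, one resulting term is expanded into three sums that are estimated separately, and the other is bounded by a theorem imported from Azriel et al. (2023). Other block designs are then represented as mixtures of matchings and handled by a second variance decomposition.

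We replace this with a single expansion of the squared error (Equation 5) that is valid for every design. It needs no conditioning, no mixture representation and no imported theorem. The orthogonality behind it is classical (Hoeffding, 1948). The mean formula in Lemma 1 already appears in KKA, and Kapelner et al. (2021) give an analogous variance formula for the allocation-averaged error. KKA also use the expansion of a squared sum of random signs in our Equation 6, which we need only for nonrandom coefficients.

Section 2 fixes the setting, Section 3 states the results and Section 4 concludes. The whole proof of the main result is in Sections A.1 and A.2.

## 2 Problem Setup

The potential outcomes are $Y_{T,i}=\mu_{T,i}+Z_{T,i}$ and $Y_{C,i}=\mu_{C,i}+Z_{C,i}$, where the $\mu$'s are fixed and the $Z$'s are noise. The design uses only the fixed covariates, so $\boldsymbol W$ is independent of the noise. The response may be of any real-valued type, including continuous, incidence, proportion, count and uncensored survival. All quantities may depend on $n$.

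The estimand and the estimator are

$$
\tau:=\frac1{2n}\sum_{i=1}^{2n}(Y_{T,i}-Y_{C,i}),\qquad
\hat\tau:=\frac1n\sum_{i=1}^{2n}\left(\frac{1+W_i}{2}\,Y_{T,i}-\frac{1-W_i}{2}\,Y_{C,i}\right).
$$

Put $\mu_i:=\mu_{T,i}+\mu_{C,i}$ and $Z_i:=Z_{T,i}+Z_{C,i}$. Subtraction gives

$$
2n(\hat\tau-\tau)=M+\sum_{i=1}^{2n}W_iZ_i,\qquad M:=\sum_{i=1}^{2n}W_i\mu_i. \tag{1}
$$

## 3 Analyzing Designs

### 3.1 The Simultaneous Tail Criterion

KKA measure the performance of a design by

$$
Q_q(\boldsymbol W):=\mathbb E\big[(\hat\tau-\tau)^2\big]+c_q\,\mathrm{SD}\big[(\hat\tau-\tau)^2\big]. \tag{2}
$$

The mean and standard deviation are taken over the design and the noise jointly. The constant $c_q$ is fixed by the quantile $q$ of interest, for example $c_{.95}=1.645$. The following two assumptions are implied by KKA's Assumptions 3.1–3.4.

**Assumption 1.** The $Z_i$ are independent with mean zero, and $\mathbb E[Z_i^4]\le K$ for a constant $K$ that does not depend on $i$ or $n$.

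**Assumption 2.** The variances $\rho_i:=\mathrm{Var}[Z_i]$ satisfy $\frac1{2n}\sum_{i=1}^{2n}\rho_i\to\bar\rho$.

Define the scaled squared error, imbalance and noise level by

$$
L:=n(\hat\tau-\tau)^2,\qquad I:=\frac{M^2}{4n},\qquad r_n:=\frac1{4n}\sum_{i=1}^{2n}\rho_i.
$$

Then $nQ_q=\mathbb E[L]+c_q\,\mathrm{SD}[L]$ and $r_n\to\bar\rho/2$. Section A.1 shows that, up to a uniformly small error, the design matters only through $I$.

**Lemma 1.** *Under Assumption 1, every design satisfies*

$$
\mathbb E[L]=r_n+\mathbb E[I],\qquad
\left|\,\mathrm{SD}[L]-\sqrt{2r_n^2+4r_n\mathbb E[I]+\mathrm{Var}[I]}\,\right|\le\sqrt{K/n}. \tag{3}
$$

### 3.2 The PM Design is Optimal Among All Designs

The three results of this section are proved in Section A.2. Discarding the nonnegative imbalance terms in Equation 3 gives a lower bound.

**Theorem 2.** *Under Assumptions 1 and 2, every sequence of designs satisfies*

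$$
\liminf_{n\to\infty}n\,\mathbb E\big[(\hat\tau-\tau)^2\big]\ge\frac{\bar\rho}2,\qquad
\liminf_{n\to\infty}n^2\,\mathrm{Var}\big[(\hat\tau-\tau)^2\big]\ge\frac{\bar\rho^2}2.
$$

This implies KKA's Theorem 3.1, which gives the smaller variance bound $\bar\rho^2/8$ for block designs.

Now number the subjects so that PM pairs $2k-1$ with $2k$, and put $d_k:=\mu_{2k}-\mu_{2k-1}$. The last assumption is KKA's Assumption 3.5.

**Assumption 3.** $\delta_n:=\frac1{4n}\sum_{k=1}^nd_k^2\to0$.

**Theorem 3.** *Under Assumptions 1–3, PM satisfies*

$$
\lim_{n\to\infty}n\,\mathbb E\big[(\hat\tau-\tau)^2\big]=\frac{\bar\rho}2,\qquad
\lim_{n\to\infty}n^2\,\mathrm{Var}\big[(\hat\tau-\tau)^2\big]=\frac{\bar\rho^2}2.
$$

PM therefore attains both lower bounds, which is the main result.

**Corollary 4.** *Under Assumptions 1–3, for every $c_q\ge0$ and every response type, PM is asymptotically optimal among all designs, and in particular among block designs:*

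$$
\lim_{n\to\infty}nQ_q(\mathrm{PM})=\lim_{n\to\infty}\,\inf_{\boldsymbol W}\,nQ_q(\boldsymbol W)=\big(1+\sqrt2\,c_q\big)\frac{\bar\rho}2.
$$

*Moreover, for every $n$,*

$$
nQ_q(\mathrm{PM})-\inf_{\boldsymbol W}nQ_q(\boldsymbol W)\le\big(1+\sqrt2\,c_q\big)\delta_n+2c_q\sqrt{K/n}. \tag{4}
$$

**Remark.** KKA's Theorem 3.2 gives the limiting variance under PM as $\bar\rho^2/8$, which is incorrect when $\bar\rho>0$. For a direct check, take all $\mu_i=0$ and independent $Z_i\sim\mathcal N(0,\bar\rho)$. Then $\hat\tau-\tau\sim\mathcal N(0,\bar\rho/(2n))$ under any design, so $n^2\,\mathrm{Var}[(\hat\tau-\tau)^2]=\bar\rho^2/2$ exactly. The discrepancy arises in their Section A.3, where the coefficient 2 of the cross terms is lost when the conditional variance is computed. The same factor of four is missing from their lower bound, so their conclusion that PM is optimal stands.

### 3.3 PM Ties with PB and Outperforms BCRD

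KKA's PB design draws $\pm\boldsymbol w_*$, where $\boldsymbol w_*$ minimizes $|\sum_iw_i\mu_i|$. Its imbalance $I$ is constant. A minimum cannot exceed an average, so this constant is at most the mean of $I$ under PM, which is $\delta_n$ (Equation 7). By Lemma 1, PB has the same two limits as PM. Hence the fourfold advantage of PM over PB reported in KKA's Section 3.4.2 does not hold. PM keeps a practical advantage, since $\boldsymbol w_*$ depends on the unknown $\mu_i$.

Under BCRD we have $\mathbb E[W_iW_j]=-1/(2n-1)$ for $i\ne j$, so $\mathbb E[I]$ is half the sample variance of the $\mu_i$. If that variance stays away from zero, Lemma 1 shows that BCRD is asymptotically strictly worse than PM for every $c_q\ge0$.

### 3.4 The Exact Range of the Constant

KKA state their corollary for all values of $c_q$. Their argument minimizes the mean and the variance separately, so it covers $c_q\ge0$, the range relevant to an upper tail. A negative constant rewards variability. For completeness, Section A.3 settles this case too. Nothing above depends on it.

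**Proposition 5.** *Under Assumptions 1–3, PM remains asymptotically optimal among block designs for $-1/\sqrt2\le c_q<0$. For every $c_q<-1/\sqrt2$, there are examples satisfying these assumptions in which it is not.*

## 4 Discussion

The proof explains why the simultaneous criterion gives no first-order reward for randomness. The noise product $Z_iZ_j$ enters the squared error with a coefficient proportional to $W_iW_j$. If one averages over allocations first, as the earlier tail criteria do, its contribution to the variance is proportional to $(\mathbb E[W_iW_j])^2$, which randomization can make small. Under the simultaneous criterion the contribution is proportional to $\mathbb E[(W_iW_j)^2]$, which equals 1 for every design. The experimenter can then control only the imbalance, and a good matching makes it negligible.

Like KKA's theorems, our results concern the criterion $Q_q$ and not the exact quantile it approximates. They also rely on independent noise. With correlated noise, the terms of the expansion need not be uncorrelated and the ranking of designs may change.

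## A Technical Proofs

### A.1 Proof of Lemma 1

Square Equation 1 and use $W_i^2=1$:

$$
4nL-\sum_iZ_i^2\;=\;M^2+\sum_i2MW_i\,Z_i+\sum_{i<j}2W_iW_j\,Z_iZ_j. \tag{5}
$$

In the product of any two different summands on the right, some $Z_i$ appears exactly once. That $Z_i$ has mean zero and is independent of the other factors, so the product has mean zero. Likewise, every summand except $M^2$ has mean zero. Thus the summands are uncorrelated.

Taking expectations in Equation 5 gives $\mathbb E[L]=r_n+\mathbb E[I]$. Adding variances shows that its right side has variance

$$
\mathrm{Var}[M^2]+4\,\mathbb E[M^2]\sum_i\rho_i+4\sum_{i<j}\rho_i\rho_j
=(4n)^2\Big(\mathrm{Var}[I]+4r_n\mathbb E[I]+2r_n^2\Big)-2\sum_i\rho_i^2.
$$

Since $\rho_i^2\le K$, dropping the last sum changes the square root of this expression by at most $\sqrt{4nK}$. By the triangle inequality, dropping $\sum_iZ_i^2$ from the left side of Equation 5 changes its standard deviation by at most $\mathrm{SD}[\sum_iZ_i^2]\le\sqrt{2nK}$. The two errors total at most $4\sqrt{nK}$, and division by $4n$ gives Equation 3. ∎

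### A.2 Proofs of Theorems 2 and 3 and Corollary 4

For any design, $\mathbb E[I]$ and $\mathrm{Var}[I]$ are nonnegative, so Lemma 1 gives

$$
\mathbb E[L]\ge r_n,\qquad \mathrm{SD}[L]\ge\sqrt2\,r_n-\sqrt{K/n}.
$$

Since $r_n\to\bar\rho/2$, this proves Theorem 2.

Under PM we have $M=\sum_kU_kd_k$, where the $U_k:=W_{2k}$ are independent fair signs. Hence

$$
M^2=\sum_kd_k^2+\sum_{k<l}2d_kd_l\,U_kU_l. \tag{6}
$$

The products $U_kU_l$ are uncorrelated with mean 0 and variance 1, so

$$
\mathbb E[I]=\delta_n,\qquad \mathrm{Var}[I]=\frac{4}{(4n)^2}\sum_{k<l}d_k^2d_l^2\le2\delta_n^2. \tag{7}
$$

For PM, Lemma 1 therefore gives

$$
\mathbb E[L]=r_n+\delta_n,\qquad \mathrm{SD}[L]\le\sqrt2\,(r_n+\delta_n)+\sqrt{K/n}.
$$

Since $\delta_n\to0$, these meet the lower bounds in the limit, which proves Theorem 3. Substituting the lower and upper bounds into $nQ_q=\mathbb E[L]+c_q\,\mathrm{SD}[L]$ gives Equation 4 and the limits in Corollary 4. ∎

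### A.3 Proof of Proposition 5 (Negative Constants Only)

We first show that every block design satisfies

$$
\mathbb E[M^4]\le3\big(\mathbb E[M^2]\big)^2,\quad\text{or equivalently,}\quad \mathrm{Var}[I]\le2\big(\mathbb E[I]\big)^2. \tag{8}
$$

This is a Khintchine-type inequality for balanced signs (see Spektor, 2017, for inequalities of this kind), and we verify it directly. The quantity $\mathbb E[X^4]-3(\mathbb E[X^2])^2$ is additive over independent mean-zero summands. It thus suffices to treat the contribution $X$ to $M$ of one block, say of size $N$. If $N=2$, then $X^2$ is constant and the claim holds.

Let $N\ge4$. The signs in the block sum to zero, so we may center its $\mu_i$ and write $X=\sum_{i=1}^Na_iW_i$ with $\sum_ia_i=0$. Multiplying $\sum_iW_i=0$ by $W_1$ and by $W_1W_2W_3$ and taking expectations gives

$$
\alpha:=\mathbb E[W_1W_2]=-\frac1{N-1},\qquad \beta:=\mathbb E[W_1W_2W_3W_4]=\frac3{(N-1)(N-3)}.
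$$

Put $p_m:=\sum_ia_i^m$, so that $\mathbb E[X^2]=Np_2/(N-1)$. Summing over ordered tuples of distinct indices,

$$
\begin{aligned}
\sum a_i^2a_j^2&=p_2^2-p_4, & \sum a_i^3a_j&=-p_4,\\
\sum a_i^2a_ja_k&=2p_4-p_2^2, & \sum a_ia_ja_ka_l&=3p_2^2-6p_4.
\end{aligned}
$$

Therefore

$$
\begin{aligned}
\mathbb E[X^4]&=p_4+3(p_2^2-p_4)-4\alpha p_4+6\alpha(2p_4-p_2^2)+\beta(3p_2^2-6p_4)\\
&=\frac{3N(N-2)p_2^2-2N^2p_4}{(N-1)(N-3)}
\le\frac{N(3N-8)\,p_2^2}{(N-1)(N-3)}
\le\frac{3N^2p_2^2}{(N-1)^2}.
\end{aligned}
$$

The first inequality uses $Np_4\ge p_2^2$, and the second reduces to $N\ge4$. This proves Equation 8. Both are equalities when $N=4$ and all $|a_i|$ are equal.

By Theorem 3, $nQ_q(\mathrm{PM})\to(1+\sqrt2\,c_q)\bar\rho/2$ for every real $c_q$. For $c_q<0$, Lemma 1 and Equation 8 show that every block design satisfies

$$
nQ_q\ge\big(1+\sqrt2\,c_q\big)\big(r_n+\mathbb E[I]\big)-|c_q|\sqrt{K/n}.
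$$

If $c_q\ge-1/\sqrt2$, we may discard $\mathbb E[I]$. The remaining bound does not depend on the design and converges to the limit under PM, which proves optimality.

If $c_q<-1/\sqrt2$, take any noise satisfying Assumptions 1 and 2, and let the $\mu_i$ repeat the pattern $(u,u,v,v)$ with $u\ne v$. Then $\delta_n=0$. For even $n$, the design with consecutive blocks of four has $\mathbb E[I]=(u-v)^2/6$ and attains equality in Equation 8. By Lemma 1, along even $n$ it satisfies

$$
nQ_q\to\big(1+\sqrt2\,c_q\big)\left(\frac{\bar\rho}2+\frac{(u-v)^2}6\right),
$$

which is strictly less than the limit under PM. ∎
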